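# Multicoloured Hardcore Model: Sharp Limits on Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multicoloured hardcore dynamics of Olesker-Taylor shares $K$ channels among the vertices of an interference graph. Each vertex repeatedly tries a uniformly random channel, and falls silent if a neighbour is using it. With one channel, suitable parameters deliver every service vector in the interior of the capacity region. We determine how much is lost with two or more.

For maximum degree $\Delta\ge K\ge2$, the fraction of the capacity region guaranteed by optimally tuned, fixed parameters is $K\log\Delta/(\Delta\log K)$, up to a factor $8$ either way. For many channels, the leading constant follows a staircase: if $K\to\infty$ and $\Delta=K^{\theta+o(1)}$, with $\theta>1$ fixed and not an integer, then the fraction is $(\lfloor\theta\rfloor+o(1))K/\Delta$.

We then give each vertex its own fixed update rate and fixed distribution over channels, and let a controller who sees the whole network decide every activation. The fraction guaranteed over all graphs is then exactly $1/K$, which a single channel already provides.

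*Keywords:* hardcore model, scheduling, capacity region, local occupancy, Kneser graphs

*MSC 2020 subject classifications:* 60K25, 60J27; 05C15, 05C69; 68M20

## 1 Introduction and Main Results

Olesker-Taylor [OT24] proposed a decentralised rule by which the vertices of a graph share $K$ channels, or *colours*, without two neighbours ever using the same one. He gave conditions under which it mixes quickly and keeps a queue at each vertex stable. If the maximum degree is $\Delta\ge K$, then his bound on the service rates allows every vertex to be served at rate $K/(9\Delta)$.

We ask how far this guarantee can be raised. We impose no condition on the mixing time, and let the operator choose the parameters knowing both the graph and the demand. The benchmark is the best centralised schedule. The answer is that a factor of order $\log\Delta/\log K$ can be gained, and no more.

### A Fixed Parameters

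Let $G=(V,E)$ be a finite graph. A configuration gives each vertex a colour in $[K]=\{1,\dots,K\}$, or the value $0$, meaning *inactive*. A colour is *available* at $v$ if no neighbour of $v$ has it. We only consider configurations in which each active vertex has an available colour.

**Definition A.1 (Dynamics, [OT24]).** Let $\lambda\in(0,\infty)^V$ and $p\in[0,1]^V$. In the chain $X\sim\mathsf{MCH}(\lambda,p)$, vertex $v$ updates at rate $\lambda_v$. It then tosses a coin of bias $p_v$ and proposes a uniform colour. It takes that colour if the coin shows heads and the colour is available, and becomes inactive otherwise. Its *service rate* is
$$s_v:=\lim_{t\to\infty}\mathbb P[X^t_v\ne0].$$

Suppose that customers arrive at $v$ at rate $\nu_v$, and are served at rate $1$ while $v$ is active. The queues are stable if $\nu_v<s_v$ for all $v$, and unstable if $\nu_v>s_v$ for some $v$; see the remark after Lemma 5. So, it suffices to study service rates.

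**Definition A.2 (Capacity and Efficiency).** The *capacity region* $\mathcal C(G,K)$ is the convex hull of the indicator vectors of the vertex sets which induce $K$-colourable subgraphs. The *efficiency* is
$$\gamma(G,K):=\sup\bigl\{\gamma\in[0,1]\bigm|\text{for each }\nu\in\mathcal C(G,K)\text{, some }(\lambda,p)\text{ gives }s_v\ge\gamma\nu_v\text{ for all }v\bigr\}.$$
Let $\gamma(\Delta,K)$ be its infimum over graphs of maximum degree at most $\Delta$.

No scheduler can stabilise arrival rates outside $\mathcal C(G,K)$, and a centralised one can stabilise its whole interior [TE92]. By Jiang and Walrand [JW10], $\gamma(G,1)=1$ for every $G$. The bound quoted from [OT24] gives $\gamma(\Delta,K)\ge K/(9\Delta)$ for $\Delta\ge K$.

**Theorem 1 (Order of the Efficiency).** *Let $K\ge2$. If $1\le\Delta<K$, then $\gamma(\Delta,K)=K/(K+\Delta)$. If $\Delta\ge K$, then*
$$\frac18\cdot\frac{K\log\Delta}{\Delta\log K}\ \le\ \gamma(\Delta,K)\ \le\ 8\cdot\frac{K\log\Delta}{\Delta\log K}.$$

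**Remark (The Extremal Graphs).** The upper bounds come from $K$-colourable graphs, on which a central scheduler could keep every vertex active at all times. They hold for every choice of $(\lambda,p)$. In particular, adding a second channel lowers the worst-case efficiency from $1$ to order $(\log\Delta)/\Delta$.

For large $K$, we also find the leading constant. It increases in integer steps. We write $f\ll g$ if $f/g\to0$.

**Theorem 2 (Staircase).** *Let $K\to\infty$, let $\Delta=\Delta(K)$ and put $\theta:=\log\Delta/\log K$.*

1. *If $K^j(\log K)^{j-1}\ll\Delta\ll K^{j+1}$ for a fixed integer $j\ge1$, then $\gamma(\Delta,K)=(j+o(1))\,K/\Delta$.*
2. *If $\theta\to\infty$, then $\gamma(\Delta,K)=(1+o(1))\,\theta K/\Delta$.*

**Remark (Origin of the Steps).** Fix a colour and a complete $(K-1)$-partite graph in the neighbourhood of a vertex. Suppose that the colour must appear there slightly more than once on average, with the demand spread evenly over the parts. We show that it is then absent with probability only $O(1/K)$. With $j$ such graphs in its neighbourhood, the vertex finds the colour available with probability $O(K^{-j})$. Theorem 2 says that no graph or demand is asymptotically worse. We do not determine the leading constant for fixed $K$, nor in the windows between the ranges in part 1.

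The application behind [OT24] is fibreoptic routing. Vertices are routes in a network, and are adjacent when they share a link. The natural parameter there is the length of a route.

**Proposition 3 (Routes of Bounded Length).** *Let $K\ge2$ and $L\ge1$. The infimum of $\gamma(G,K)$ over interference graphs of routes with at most $L$ links lies between $1/(L+1)$ and $16/L$.*

### B Adaptive Control

There are two natural ways to try to recover the lost capacity. Vertices could favour different colours, or the coins could respond to the queue lengths. The next definition allows both.

**Definition B (Controlled Dynamics).** Fix a rate $\lambda_v>0$ and a distribution $\rho_v$ on $[K]$ for each $v$. Vertex $v$ updates at rate $\lambda_v$, and proposes a colour drawn from $\rho_v$, independently of the past.

- If the colour is unavailable, then $v$ becomes inactive.
- If it is available, then a controller decides whether $v$ takes it or becomes inactive.

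The controller may use the proposed colour and the entire history, including all queue lengths, but cannot see the future. Set
$$s_v^T:=\frac1T\int_0^T\mathbb P[X_v^t\ne0]\,dt\qquad\text{and}\qquad s_v:=\liminf_{T\to\infty}s_v^T.$$
Define $\gamma^{\rm ctl}(G,K)$ as in Definition A.2, optimising over all controlled dynamics. Define $\gamma^{\rm unif}(G,K)$ likewise, but with every $\rho_v$ uniform.

**Theorem 4 (Limits of Control).** *Let $K\ge2$.*

1. *The infimum of $\gamma^{\rm ctl}(G,K)$ over all finite graphs $G$ is exactly $1/K$.*
2. *Let $\Delta\ge K$. The infimum of $\gamma^{\rm unif}(G,K)$ over graphs of maximum degree at most $\Delta$ lies between $\max\{1/K,\ K/(K+\Delta)\}$ and $1/K+2K/\Delta$.*

If $\nu\in\mathcal C(G,K)$, then $\nu/K\in\mathcal C(G,1)$. So, in the worst case over all graphs, controlled dynamics guarantee no more than is obtained by switching off every channel but one.

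## 2 Motivation and Related Work

### – Throughput of Random Access

Single-channel random access loses no capacity. Jiang and Walrand [JW10] find the required parameters by maximising a concave function, and Rajagopalan, Shah and Shin [RSS09] set them from the queue lengths. Theorems 1 and 4 show that neither approach makes the multicoloured dynamics throughput optimal.

Single-channel schemes with bounded parameters are studied in [JW11, JLNSW12]. In the latter, small fugacities are shown to support a fraction of order $1/\Delta$ of the capacity region. Our Lemma 6 is the concave programme of [JW10] with an upper constraint, and the simple bound (2) below is of the kind used in [JLNSW12]. Together, they give the baseline $K/(K+\Delta)$. Our contribution is the improvement on this baseline, and the examples which match it.

Complete multipartite graphs are familiar hard cases for *delay* in random access; see [BBL13]. For routes of length at most $L$, any maximal scheduler achieves a fraction $1/L$ of capacity [CKLS08]. Proposition 3 shows that optimal tuning of $\mathsf{MCH}$ gives the same order.

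### – The Role of Memory

Bonald and Feuillet [BF12] study a reversible multi-channel scheme, in which a transmitter keeps its channel until it releases it. A small change turns $\mathsf{MCH}$ into a scheme of this type: let an active vertex propose its *current* colour. For $p\in(0,1)^V$, the chain is then reversible, with weight $p_v/(K(1-p_v))$ for each active vertex. These weights are unrestricted, so the argument of [JW10] reaches the whole interior of $\mathcal C(G,K)$.

This variant still tests just one colour per update. The losses in our theorems are thus caused by forgetting the colour at each update.

### – Independent Sets in Locally Colourable Graphs

The factor $\log\Delta/\log K$ has a combinatorial precedent. Alon [Alo96] proved that an $n$-vertex graph with $K$-colourable neighbourhoods has an independent set of size at least of order $n\log\Delta/(\Delta\log K)$. Conditioning a random independent set outside a neighbourhood, as he did, is now the basis of the *local occupancy* method [DKPS20, DK25]. Recent work treats vertex-dependent fugacities [DSST26], and local demands with fractionally colourable neighbourhoods [Dav26].

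Our Lemma 7 uses this conditioning, and the standard step of bounding a partition function below through one independent set. The aim is different. Those papers show that large, or well-spread, independent sets exist. Here, their existence is the hypothesis, and we ask how much of the demand a hardcore measure with capped fugacities can meet. We assume nothing about the colourability of $G$ itself.

### – Notation

- The neighbourhood of $v$ is $N(v)$, and $d_v:=|N(v)|$. Logarithms are natural.
- For $x\in[0,\infty)^V$ and $H\subseteq V$, let $Z_H(x):=\sum_I\prod_{u\in I}x_u$, summing over independent sets $I\subseteq H$.
- The *hardcore measure* with *fugacities* $x$ is $\mu_x(I):=\prod_{u\in I}x_u/Z_V(x)$.
- We write $\phi_v:=\mu_x(I\cap N(v)=\emptyset)$. Then, $\mu_x(v\in I)=\phi_v\,x_v/(1+x_v)$.

## 3 Proofs of Main Theorems

Throughout this section, $K\ge2$. Any $\nu\in\mathcal C(G,K)$ is the vector of activity probabilities of some random configuration. Taking a uniformly chosen colour class of it gives a random independent set $J$ with
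$$\mathbb P[v\in J]=\nu_v/K\quad\text{for all }v\in V.\tag{1}$$
Also, $\nu_v\le1$ for all $v$.

### A Fixed Parameters

We first compute the service rates by watching a single colour.

**Lemma 5 (One Colour at a Time).** *Let $x_v:=p_v/(K-p_v)$ for $v\in V$. For every $\lambda$ and every initial state,*
$$s_v=K\mu_x(v\in I)=p_v\phi_v .$$

**Proof.** Fix a colour $k$, and let $I^t:=\{v\mid X^t_v=k\}$. Suppose that $v$ updates. If it has a neighbour in $I^t$, then it ends up outside the set. Otherwise, it ends up inside with probability $p_v/K=x_v/(1+x_v)$.

Hence, $(I^t)_{t\ge0}$ is a Markov chain, and it satisfies detailed balance with respect to $\mu_x$. The empty set can be reached from every state, as $p_v/K<1$. So, the law of $I^t$ converges to $\mu_x$. Now sum over $k$. ∎

The constraint $p\in[0,1]^V$ is therefore equivalent to the cap $x\in[0,\frac1{K-1}]^V$. There is no such cap when $K=1$.

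**Remark (Stability).** Let $Q_v^t$ be the length of the queue at $v$. For any controlled dynamics, $\mathbb E[Q^T_v]\ge(\nu_v-s_v^T)T$. So, the mean queue length is unbounded if $\nu_v>s_v$.

Conversely, let $\mathcal L$ be the generator of $\mathsf{MCH}(\lambda,p)$. Solving the Poisson equation for each colour class and summing gives a bounded $g_v$ with $\mathcal Lg_v=\mathbf 1\{X_v\ne0\}-s_v$. The drift of $\frac12\sum_v(Q_v+g_v(X))^2$ is then $\sum_v(\nu_v-s_v)Q_v+O(1)$. The Foster–Lyapunov criterion gives stability if $\nu_v<s_v$ for all $v$.

The next two lemmas give the lower bounds on the efficiency. Fix $\nu\in\mathcal C(G,K)$ and $\gamma\in(0,1]$. Call $x\in[0,\frac1{K-1}]^V$ *modest* if
$$\mu_x(u\in I)\le\gamma\nu_u/K\quad\text{for all }u\in V.$$

**Lemma 6 (Fitting the Parameters).** *Suppose that every modest $x$ has $\phi_v\ge\gamma$ for all $v$. Then, some $p\in[0,1]^V$ gives $s_v=\gamma\nu_v$ for all $v$.*

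**Proof.** Let $\alpha:=\gamma\nu/K$. Set $x_v:=0$ wherever $\alpha_v=0$. On the other vertices, write $x_v=e^{h_v}$, and maximise
$$F(h):=\sum_v\alpha_vh_v-\log Z_V(x)\quad\text{subject to}\quad h_v\le-\log(K-1).$$
We have $Z_V\ge1$ and $h\le0$, so $F(h)\le\alpha_vh_v$ for each $v$. Hence, the maximum is attained.

At a maximiser, $\partial_vF=\alpha_v-\mu_x(v\in I)$ is non-negative, so $x$ is modest. The derivative is zero unless $x_v=1/(K-1)$. In that case, $\mu_x(v\in I)=\phi_v/K\ge\gamma/K\ge\alpha_v$, so it is zero too. Lemma 5 completes the proof. ∎

It remains to show that a neighbourhood is empty reasonably often. The following inequality is the key estimate.

**Lemma 7 (Empty Sets of Vertices).** *Let $\nu\in\mathcal C(G,K)$, $x\in[0,1]^V$ and $U\subseteq V$. Let $a>1$ and $A:=aK/\log2$. If $I\sim\mu_x$, then*
$$\mathbb P[I\cap U=\emptyset]^{1-1/a}\ \ge\ \mathbb E\Bigl[\,\prod_{u\in I\cap U}\frac{\nu_u}A\Bigr].$$

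**Proof.** Let $t_u:=\nu_u/A$, and write $tx:=(t_ux_u)_{u\in V}$. Condition on $I\setminus U$, and let $H$ be the set of vertices in $U$ with no neighbour in $I\setminus U$. Then, $I\cap U$ has the hardcore law on $H$. Hence,
$$\mathbb P[I\cap U=\emptyset]=\mathbb E\Bigl[\frac1{Z_H(x)}\Bigr]\qquad\text{and}\qquad\mathbb E\Bigl[\prod_{u\in I\cap U}t_u\Bigr]=\mathbb E\Bigl[\frac{Z_H(tx)}{Z_H(x)}\Bigr].$$

Fix $H$, and take $J$ as in (1). Since $J\cap H$ is independent and $1+y\ge2^y$ on $[0,1]$,
$$\log Z_H(x)\ge\sum_{u\in J\cap H}\log(1+x_u)\ge\log2\sum_{u\in J\cap H}x_u .$$
Averaging over $J$ gives $\log Z_H(x)\ge a\sum_{u\in H}t_ux_u$. Therefore,
$$Z_H(tx)\le\prod_{u\in H}(1+t_ux_u)\le\exp\Bigl(\sum_{u\in H}t_ux_u\Bigr)\le Z_H(x)^{1/a}.$$
By concavity of $y\mapsto y^{1-1/a}$, we conclude that
$$\mathbb E\bigl[Z_H(tx)/Z_H(x)\bigr]\le\mathbb E\bigl[Z_H(x)^{-(1-1/a)}\bigr]\le\mathbb E\bigl[1/Z_H(x)\bigr]^{1-1/a}.\qquad∎$$

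Now let $x$ be modest and $d_v\le\Delta$. A union bound gives
$$\phi_v\ \ge\ 1-\frac\gamma K\sum_{u\in N(v)}\nu_u\ \ge\ 1-\frac{\gamma\Delta}K.\tag{2}$$
Vertices with $\nu_u=0$ are never occupied, and may be ignored. Lemma 7 with $U=N(v)$, followed by Jensen's inequality, gives
$$\Bigl(1-\frac1a\Bigr)\log\frac1{\phi_v}\ \le\ \sum_{u\in N(v)}\frac{\gamma\nu_u}K\log\frac A{\nu_u}\ \le\ \frac{\gamma\Delta}K\log A.\tag{3}$$
The last step uses that $y\log(A/y)$ is increasing on $(0,1]$, as $A\ge2/\log2>e$.

We turn to the examples. A *block of width $W$* is a graph made of $W$ parts. Vertices in different parts are adjacent, and each part is a disjoint union of cliques. A *hub graph* consists of disjoint blocks, with no edges between them, and one further vertex $c$ adjacent to all the others.

**Lemma 8 (Starving the Hub).** *Consider a hub graph with $j$ blocks of width $W$, and any $(\lambda,p)$. Let $\eta>0$. If $\sum_{u\in P}s_u\ge(1+\eta)K/W$ for every part $P$ of every block, then*
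$$s_c\le2\bigl(1+W(e^\eta-1)\bigr)^{-j}.$$

**Proof.** Let $I\sim\mu_x$, with $x$ as in Lemma 5. The hypothesis says that $\mathbb E|I\cap P|\ge(1+\eta)/W$. The blocks are empty when $c\in I$, so the same bound holds conditionally on $c\notin I$. Under this conditioning, each block has its own hardcore law.

Fix a block. For a part $P$, let $y_P:=\log Z_P(x)$, and let $m_P$ be the mean size of a hardcore sample on $P$ alone. If the cliques in $P$ have total fugacities $\xi_1,\xi_2,\dots$, then
$$m_P=\sum_i\frac{\xi_i}{1+\xi_i}\le\sum_i\log(1+\xi_i)=y_P.$$
A non-empty independent set in the block lies in exactly one part. So, the block has partition function $Z=1+\sum_P(e^{y_P}-1)$, and the mean occupancy of $P$ is $m_Pe^{y_P}/Z$.

Let $y:=\min_Py_P$, which is positive by the hypothesis. Applying the hypothesis to a minimising part,
$$ye^y\ge(1+\eta)Z/W\ge(1+\eta)(e^y-1).$$
On the other hand, $ye^y=y(e^y-1)+y\le(1+y)(e^y-1)$. Thus $y\ge\eta$, and so $Z\ge1+W(e^\eta-1)$.

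Finally, let $Z_1,\dots,Z_j$ be the partition functions of the blocks. Then $s_c=Kx_c/(x_c+Z_1\cdots Z_j)$, and $Kx_c\le K/(K-1)\le2$. ∎

Take $W=K-1$, and let every part be an independent set of size $r$. This hub graph has maximum degree $j(K-1)r$. It is $K$-colourable, so its capacity region contains the all-ones vector. By Lemma 8, either some block vertex has service rate below $(1+\eta)K/((K-1)r)$, or the bound on $s_c$ applies. Hence, for all $j\ge1$ and $\eta>0$,
$$\gamma(\Delta,K)\le\max\Bigl\{\frac{(1+\eta)K}{(K-1)r},\ \frac2{\bigl(1+(K-1)(e^\eta-1)\bigr)^j}\Bigr\}\quad\text{if}\quad r:=\Bigl\lfloor\frac\Delta{j(K-1)}\Bigr\rfloor\ge1.\tag{4}$$

**Proof of Theorem 1.** If $\gamma=K/(K+\Delta)$, then (2) gives $\phi_v\ge\gamma$. By Lemma 6, $\gamma(\Delta,K)\ge K/(K+\Delta)$ for all $\Delta$.

Suppose that $\Delta<K$. The clique on $\Delta+1$ vertices is $K$-colourable. A vertex $v$ of least fugacity in it has
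$$s_v\le\frac{Kx_v}{1+(\Delta+1)x_v}\le\frac K{K+\Delta},$$
as $x_v\le1/(K-1)$. This proves the first claim. From now on, let $\Delta\ge K$ and $\theta:=\log\Delta/\log K\ge1$.

*Lower bound.* If $\theta\le4$, then $K/(K+\Delta)\ge K/(2\Delta)\ge\theta K/(8\Delta)$, as required. If $\theta>4$, take $\gamma:=\theta K/(8\Delta)$. We have $\log K\le\frac14\log\Delta$, and $\log(\theta/8)\le\theta/(8e)\le\frac1{10}\log\Delta$. So,
$$\log(1/\gamma)=\log\Delta-\log K-\log(\theta/8)\ge0.65\log\Delta .$$
Apply (3) with $a=2$, for which $A\le3K\le K^{2.6}$. Every modest $x$ satisfies
$$\log(1/\phi_v)\le2\cdot\tfrac18\theta\cdot2.6\log K=0.65\log\Delta .$$
Thus $\phi_v\ge\gamma$, and Lemma 6 applies.

*Upper bound.* Use (4) with $\eta:=1$ and $j:=\lceil\theta\rceil\le2\theta$. If $r=0$, then $8\theta K/\Delta>1$ and there is nothing to prove. Otherwise, $r\ge\Delta/(2j(K-1))$, so the first term is at most $4jK/\Delta\le8\theta K/\Delta$. The second is at most $2K^{-j}\le2/\Delta$. ∎

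Jensen's inequality cannot detect the staircase. For that, we use the full statement of Lemma 7, and the fact that the number of occupied neighbours is an integer.

**Proof of Theorem 2.** Fix $\varepsilon\in(0,1)$, which is sent to $0$ at the end. Take $a:=\log K$. Then, $A=K\log K/\log2$ and $A^{1/(a-1)}\to e$.

*Part 1, lower bound.* Let $\gamma:=(j-\varepsilon)K/\Delta$, let $x$ be modest and let $I\sim\mu_x$. Then, $\mathbb E|I\cap N(v)|\le j-\varepsilon$. By Markov's inequality,
$$\mathbb P\bigl[\,|I\cap N(v)|\le j-1\,\bigr]\ge\varepsilon/j .$$
Let $\delta:=\varepsilon/(2j^2)$. The probability that $I\cap N(v)$ contains some $u$ with $\nu_u<\delta$ is at most $\delta\gamma\Delta/K\le\varepsilon/(2j)$. So, with probability at least $\varepsilon/(2j)$, the product in Lemma 7 is at least $(\delta/A)^{j-1}$. For large $K$, this gives
$$\phi_v\ge\Bigl(\frac\varepsilon{2j}\Bigl(\frac\delta A\Bigr)^{j-1}\Bigr)^{a/(a-1)}\ge\frac\kappa{(K\log K)^{j-1}},$$
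where $\kappa>0$ depends only on $j$ and $\varepsilon$. This exceeds $\gamma$ for large $K$, because $\Delta\gg K^j(\log K)^{j-1}$. Lemma 6 applies.

*Part 1, upper bound.* Use (4) with the given $j$ and $\eta:=\varepsilon$. Since $\Delta\gg K$, we have $r\to\infty$, and the first term is $(1+\varepsilon+o(1))jK/\Delta$. The second is at most $2(\varepsilon(K-1))^{-j}$. This is $o(K/\Delta)$, because $\Delta\ll K^{j+1}$.

*Part 2, lower bound.* Let $\gamma:=(1-\varepsilon)\theta K/\Delta$. Since $\theta\to\infty$, we have $\log(1/\gamma)=(1-o(1))\log\Delta$. By (3), every modest $x$ has $\log(1/\phi_v)\le(1-\varepsilon+o(1))\log\Delta$. So, Lemma 6 applies for large $K$.

*Part 2, upper bound.* Use (4) with $j:=\lceil(1+\varepsilon)\theta\rceil$ and $\eta:=\varepsilon$. Again $r\to\infty$, and the first term is $((1+\varepsilon)^2+o(1))\theta K/\Delta$. For large $K$, we have $(\varepsilon(K-1))^{1+\varepsilon}\ge K$. The second term is then at most $2K^{-\theta}=2/\Delta$. ∎

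**Proof of Proposition 3.** The routes through one link form a clique, so their demands sum to at most $K$. Hence, $\sum_{u\in N(v)}\nu_u\le LK$. The first inequality in (2) gives $\phi_v\ge1-\gamma L$, and Lemma 6 applies with $\gamma=1/(L+1)$.

For the upper bound, we may assume that $L>16$. By Bertrand's postulate, there is a prime $q\ge L/4$ with $2q-1\le L$. Take one link for each point of the plane $\mathbb F_q^2$, with no two sharing an endpoint. A *route along a line* consists of the $q$ links of that line, joined into a path by $q-1$ private links. Take one route $c$ along a vertical line, and $K$ routes along each non-vertical line.

Two distinct lines meet exactly when they are not parallel. So, the interference graph is a hub graph with one block of width $q$. The parts correspond to slopes, and each is a union of $q$ disjoint $K$-cliques.

Let $\nu_c:=\frac12$, and $\nu_u:=1/(2q)$ for $u\ne c$. This vector lies in the capacity region: with probability $\frac12$ activate $c$, and otherwise activate a uniformly chosen part.

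Suppose that $s_v\ge(4/q)\nu_v$ for all $v$. Each part then has total service rate at least $2K/q$. Lemma 8 with $\eta=1$ gives $s_c<2/q=(4/q)\nu_c$, a contradiction. Hence, $\gamma(G,K)\le4/q\le16/L$. ∎

### B Adaptive Control

Lemma 5 fails under control, so we argue directly from the updates. The next lemma bounds how many vertices of a set use a colour, in terms of how often the colour is present in the set at all.

**Lemma 9 (Use of a Colour).** *Consider any controlled dynamics. Let $B\subseteq V$ and $k\in[K]$, and let $Y^t$ be the number of vertices in $B$ with colour $k$ at time $t$. Then,*
$$\int_0^T\mathbb E[Y^t]\,dt\ \le\ \Bigl(1+\sum_{v\in B}\rho_v(k)\Bigr)\int_0^T\mathbb P[Y^t>0]\,dt+\sum_{v\in B}\frac1{\lambda_v}.$$

**Proof.** Call $v\in B$ a *follower* at time $t$ if it has colour $k$, and either it has not yet updated or $Y$ was positive just before its latest update.

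Of any two vertices in $B$ with colour $k$, at least one is a follower. Indeed, if both have updated, then one already held $k$ at the latest update of the other. So, $Y^t$ is at most $\mathbf 1\{Y^t>0\}$ plus the number of followers.

A follower $v$ which has updated must have proposed $k$ at some time $\tau\le t$ with $Y^{\tau-}>0$, and not updated since. Proposals of $k$ at $v$ occur at rate $\lambda_v\rho_v(k)$, independently of the past. Hence,
$$\mathbb P[v\text{ is a follower at time }t]\le e^{-\lambda_vt}+\int_0^t\lambda_v\rho_v(k)\,\mathbb P[Y^{\tau}>0]\,e^{-\lambda_v(t-\tau)}\,d\tau .$$
Integrate over $t\in[0,T]$ and sum over $v\in B$. ∎

Let $h^T_{B,k}$ be the expected proportion of $[0,T]$ during which $B$ contains colour $k$. Summing Lemma 9 over the colours gives
$$\sum_{v\in B}s^T_v\ \le\ \sum_{k\in[K]}\Bigl(1+\sum_{v\in B}\rho_v(k)\Bigr)h^T_{B,k}+O(1/T).\tag{5}$$
The implicit constant does not depend on $T$.

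When the $\rho_v$ are arbitrary, $K$-colourable graphs are no longer hard: each vertex can always propose its own colour. We need a graph which defeats every such assignment. We use the following theorem.

**Theorem (Alon, Frankl and Lovász [AFL86]).** *Let $r\ge2$ and $\ell\ge rm+(K-1)(r-1)$. If the $m$-element subsets of an $\ell$-element set are divided into $K$ classes, then some class contains $r$ pairwise disjoint sets.*

**Proof of Theorem 4.** *Lower bounds.* We show that $\gamma^{\rm unif}(G,K)\ge1/K$ for every $G$. Let $\nu\in\mathcal C(G,K)$, take $J$ as in (1) and set all rates to $1$. The controller cycles through the independent sets $S$ of $G$, giving $S$ a phase of length $M\,\mathbb P[J=S]$. During this phase, it accepts available proposals from the vertices of $S$, and no others.

A vertex $v\in S$ is active at time $t$ of the phase if all its neighbours updated in $[0,t/2]$ and it updated in $(t/2,t]$. This fails with probability at most $(d_v+1)e^{-t/2}$. So, $v$ loses expected time at most $2(d_v+1)$ per phase, and $s_v\ge\nu_v/K-O(1/M)$. Letting $M\to\infty$ proves the claim.

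The bound $K/(K+\Delta)$ was obtained without control in the proof of Theorem 1.

*Upper bound in part 2.* Take the complete $K$-partite graph with parts of size $r:=\lfloor\Delta/(K-1)\rfloor\ge\Delta/(2K)$. Its capacity region contains the all-ones vector. A colour is present in at most one part at a time, so $\sum_Bh^T_{B,k}\le1$, where $B$ ranges over the parts. Summing (5) over the parts, with $\rho_v(k)=1/K$, gives
$$\sum_{v\in V}s_v^T\le K(1+r/K)+O(1/T).$$
There are $Kr$ vertices, so $\min_vs_v\le1/r+1/K\le2K/\Delta+1/K$.

*Upper bound in part 1.* Fix integers $r\ge2$ and $m,b\ge1$, and let $\ell:=rm+(K-1)(r-1)$. For each $m$-element set $S\subseteq[\ell]$, take an independent set $B_S$ of $b$ vertices. Join all of $B_S$ to all of $B_{S'}$ whenever $S\cap S'=\emptyset$. This is a blow-up of a Kneser graph.

Draw $z_1,\dots,z_K$ independently and uniformly from $[\ell]$. Give all of $B_S$ the least colour $k$ with $z_k\in S$, leaving it inactive if there is none. Disjoint sets never receive the same colour. So, the capacity region contains the constant vector with entries
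$$\bar\nu:=1-(1-m/\ell)^K.$$

Now consider any controlled dynamics, and fix $T$. Put each $S$ in a class $k$ which maximises $h^T_{B_S,k}$. By [AFL86], some class $k$ contains pairwise disjoint sets $S_1,\dots,S_r$. At any time, at most one of the $B_{S_i}$ contains colour $k$. So, one of these sets, say $S$, has $h^T_{B_S,k}\le1/r$.

By the choice of its class, $h^T_{B_S,k'}\le1/r$ for *every* colour $k'$. Since each $\rho_v$ sums to $1$, inequality (5) gives
$$\sum_{v\in B_S}s_v^T\le(K+b)/r+O(1/T).$$
Thus, for every $T$, some vertex has $s_v^T\le(1+K/b)/r+O(1/T)$. The graph is finite, so one vertex satisfies this along a sequence $T\to\infty$. Hence,
$$\gamma^{\rm ctl}(G,K)\le\frac{1+K/b}{r\bar\nu}.$$
As $b,m\to\infty$, the right-hand side tends to $1/\bigl(r(1-(1-1/r)^K)\bigr)$. This tends to $1/K$ as $r\to\infty$. ∎

## 4 Example: Exact Service Rates on a Star

We finish by showing that the loss is visible at moderate sizes. Consider the star with hub $c$ and $\Delta$ leaves. With one channel, the dynamics can serve every vertex at any rate below $\frac12$, by [JW10]. With $K\ge2$ channels, a central scheduler can serve every vertex at rate $1$.

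Let $K\ge2$, and suppose that $\mathsf{MCH}$ serves every vertex at rate at least $\sigma$. Put $z:=\sigma/(K-\sigma)$. By Lemma 5, a leaf $u$ has $s_u=p_u(1-s_c/K)$, so $p_u/K\ge z$. For the hub,
$$z\le\frac{\mu_x(c\in I)}{\mu_x(c\notin I)}=x_c\prod_{u\ne c}\Bigl(1-\frac{p_u}K\Bigr)\le\frac{(1-z)^\Delta}{K-1}.$$
So, $z$ is at most the root $z_*\in(0,1)$ of $(K-1)z=(1-z)^\Delta$. This root satisfies $Kz_*\le1$, and the choice $p_c=1$ and $p_u=Kz_*$ gives equality throughout. The best common service rate is therefore $Kz_*/(1+z_*)$. For $\Delta=100$, the values are as follows.

| Channels $K$ | 1 | 2 | 10 | 50 | 70 | 100 |
|---|---|---|---|---|---|---|
| Supremum of the common service rate | 0.50 | 0.06 | 0.18 | 0.43 | 0.49 | 0.57 |

On this graph, seventy channels do worse than one.

The star also answers a question raised in [OT24]. There, $s_v\ge p_v/3$ is proved under a condition involving the degrees of the *neighbours* of $v$, and the condition $p_v\le(1-\eta)eK/d_v$ is expected to suffice. It does not. Let the leaves have any fixed $p_u=p_0>0$ allowed by that condition. Then, for every $p_c>0$,
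$$s_c/p_c=\phi_c\le2(1-p_0/K)^\Delta,$$
which tends to $0$ as $\Delta\to\infty$ with $K\ge2$ fixed.
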